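\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\veps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cI}{\mathcal I}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\row}{\mathrm{row}}

\title{An information bound for robust regression with\\
heteroscedastic symmetric noise when $p/n\to\gamma$}
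\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bellec, Shen and Zhang constructed confidence intervals from de-biased robust
$M$-estimators when the dimension $p$ is proportional to the sample size $n$,
the design is Gaussian with known covariance, and the noise is independent of
the design. We show that if independence is weakened to conditional symmetry,
no procedure can retain the efficiency of robust estimation.

Let $p/n\to\gamma\in(0,\infty)$ and let $f$ be an even density with bounded
Lipschitz score. Suppose that the coefficient vector has norm at most $\delta$,
and that the conditional density of the noise is even and within a factor
$1\pm\delta$ of $f$. For every $\delta>0$, the asymptotic minimax variance for
one coordinate is at least a constant $V_*(\gamma)$ given by a fixed point
problem. For all but countably many $\gamma$, this constant is attained as
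$\delta\to0$. Under independence the corresponding constant is the inverse
Fisher information $1/I(f)$. In contrast, $V_*(\gamma)>1/I(f)$ for every
$\gamma>0$, and as $\gamma\to\infty$ it tends to the variance of the noise,
which is what the squared loss achieves. For Cauchy noise it grows linearly in
$\gamma$.
\end{abstract}

\section{Introduction}

\subsection{Robust inference and independent noise}

Consider $n$ iid observations from the linear model $y=x^\top\beta+\veps$ with
$x\sim N(0,I_p)$. Since the work of Huber \cite{Huber}, a main reason to replace
the squared loss by a robust loss $\rho$ has been efficiency. For fixed $p$ and
$\psi=\rho'$, each coordinate of the $M$-estimator has asymptotic variance
\begin{equation}\label{eq:huber}
\E[\psi(\veps)^2]\big/\E[\psi'(\veps)]^2
\end{equation}
instead of $\E[\veps^2]$. This ratio can be finite however heavy the tails are.
Its minimum over $\psi$ is $1/I(f)$, where $f$ is the noise density and
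$I(f)=\int f'^2/f$.

In fixed dimension it matters little whether $\veps$ is independent of $x$. If
the law of $\veps$ given $x$ is only symmetric, an odd $\psi$ still gives an
unbiased estimating equation. The variance is then close to \eqref{eq:huber}
whenever the conditional densities are close to $f$. See \cite{Bickel,Newey} for
efficient estimation under these assumptions.

When $p/n\to\gamma\in(0,1)$, the variance of unpenalized $M$-estimators is
inflated because the estimation error acts as additional Gaussian noise
\cite{EK,DM}, and the optimal loss changes accordingly \cite{Bean}. A penalty can
reduce this error. Bellec, Shen and Zhang \cite{BSZ} showed how to use a
penalized $M$-estimator $\hat\beta$ for inference. With
$\hat\psi_i=\psi(y_i-x_i^\top\hat\beta)$, their interval is
\begin{equation}\label{eq:bsz}
\hat\beta_j+\frac{\sum_ix_{ij}\hat\psi_i}{\tr[\nabla_y\hat\psi]}
\pm1.96\sqrt{\hat V/n},
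\qquad
\hat V=\frac{\|\hat\psi\|^2/n}{(\tr[\nabla_y\hat\psi]/n)^2}.
\end{equation}
For Huber-type losses, strongly convex penalties, bounded risk and bounded $p/n$,
its coverage is within any given tolerance of the nominal level at all but a
bounded number of coordinates. When $\|\hat\beta-\beta\|$ and the degrees of
freedom are small, $\hat V$ is close to \eqref{eq:huber}, however large $p/n$ is.
Apart from the existence of a density, the only assumption on the noise in
\cite{BSZ} is its independence of the design. The present paper asks whether this
assumption can be relaxed to symmetry at no cost, as in fixed dimension, by these
intervals or by any others.

Several works allow some dependence in the proportional regime with known
Gaussian design. Bellec \cite{Bellec} treats single-index models. Chen, Liu and
Mukherjee \cite{CLM} give root-$n$ moment estimators in generalized linear
models. Celentano and Wainwright \cite{CW} show that the usual de-biasing fails
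when outcomes are missing with a single-index propensity, and they repair it. In
these models the response depends on $x$ through one or two directions. A
different line of work studies the cost of not knowing the design covariance
\cite{KV,Lu}; here the design distribution is known. Diakonikolas, Gao, Kane,
Pensia and Xie \cite{DGKPX} obtain rates for the whole coefficient vector when a
fraction of the responses is contaminated in a way that depends on the
covariates. In our model nothing is contaminated and $\beta$ is exactly
identified. We are not aware of an earlier result showing that conditional
symmetry and independence have different information bounds.

\subsection{Contributions}

Throughout, the design is standard Gaussian, $p/n\to\gamma\in(0,\infty)$, and $f$
is even with bounded Lipschitz score.

\begin{enumerate}
\item Theorem~\ref{thm:lower} gives a lower bound $V_*(\gamma)$ on the worst-case
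asymptotic variance of any estimator of a coordinate. It holds for arbitrarily
small $\|\beta\|$ and arbitrarily weak heteroscedasticity. It also holds on
average over any $o(\sqrt p)$ prescribed coordinates, so it cannot be avoided by
excluding a bounded number of them.

\item Theorem~\ref{thm:upper} shows that the bound is attained in the limit of
small $\|\beta\|$ and weak heteroscedasticity, except possibly at countably many
$\gamma$. The estimator is a sum of $U$-statistics of orders up to $\log^2n$. Its
role is to prove sharpness. We claim neither fast computation nor asymptotic
normality for it.

\item Proposition~\ref{prop:size} shows that $V_*(\gamma)$ rises from $1/I(f)$ to
$\E[\veps^2]$ as $\gamma$ goes from $0$ to $\infty$. For Cauchy noise and
$p/n=3/2$, a pair used in the simulations of \cite{BSZ}, the bound exceeds $6$,
whereas $1/I(f)=2$.
\end{enumerate}

The lower bound uses a chain of weak hidden directions. The noise is symmetric
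given all of them, but looks skewed to a statistician who knows them only
partially. At each link, this apparent skewness masks part of the signal in the
next direction and makes that direction harder to learn. The last link masks the
coordinate of interest.

The proofs borrow several ideas. The fixed point equation for posterior overlaps
in Appendix~\ref{sec:cavity} is that of \cite{Barbier,Aubin}. We derive the form
we need by the cavity method for log-concave measures, as in
\cite[Chapter 3]{Talagrand}. Directions that are learned through one another
appear in the staircase phenomenon of \cite{Troiani}. The use of high-order
$U$-statistics to remove bias follows \cite{Robins,KV}. We bound their variance
with Guichardet's form of the Fock space \cite{Guichardet} and the row and column
norms of operator space theory \cite{Pisier}.

\section{Model and main results}

\subsection{Model and assumptions}

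\begin{assumption}\label{as:f}
The density $f$ is even, positive and continuously differentiable. For some
$L<\infty$, the score $\ell=-f'/f$ is bounded by $L$ and is $L$-Lipschitz.
\end{assumption}

This covers the Cauchy, Student and logistic densities and Huber's least
favorable density. It implies $f(y+s)\le e^{L|s|}f(y)$.

\begin{assumption}\label{as:p}
$p/n\to\gamma$ for a constant $\gamma\in(0,\infty)$.
\end{assumption}

For $\delta\in(0,1)$, let $\cP(\delta)$ be the set of laws of
$(x,y)\in\R^p\times\R$ such that
\[
x\sim N(0,I_p),\qquad y=x^\top\beta+\veps,\qquad\|\beta\|\le\delta,
\]
and such that $\veps$ has a conditional density satisfying, for all $e$ and $x$,
\begin{equation}\label{eq:class}
f(e\mid x)=f(-e\mid x),\qquad|f(e\mid x)/f(e)-1|\le\delta .
\end{equation}
We observe $n$ iid pairs with law $P\in\cP(\delta)$. Estimators may depend on
$f$, $\gamma$ and $\delta$. A lower bound over $\cP(\delta)$ applies to every
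larger model.

\subsection{Notation}

Norms without subscript are Euclidean unless stated otherwise. We write $\varphi$
and $\Phi$ for the standard normal density and distribution function. For a
function $\psi$ on $\R$, we write $\E_f\psi=\int\psi f$ and
$\|\psi\|_f^2=\E_f|\psi|^2$, and $\Var_f\psi$ for its variance under $f$.

For real functions $\psi_d\in L^2(f)$ and $r>0$, put
\[
\Psi(y,s)=\sum_{d\ge0}\psi_d(y)\frac{s^d}{d!},
\qquad
\|\Psi\|_r^2=\sum_{d\ge0}\frac{r^{2d}}{d!}\|\psi_d\|_f^2 .
\]
If $\|\Psi\|_r<\infty$, the series converges for every complex $s$, and
$\|\Psi(\cdot,s)\|_f\le\|\Psi\|_r\,e^{|s|^2/(2r^2)}$ by the Cauchy--Schwarz
inequality. Such a $\Psi$ is called an \emph{extended score} if
\begin{itemize}
\item[(a)] for every real $s$, the function $e\mapsto\Psi(s+e,s)$ is almost
everywhere the sum of an odd function and a constant $c(s)$;
\item[(b)] $\E_f[\psi_0\ell]=1$.
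\end{itemize}
The variable $s$ stands for the fitted value. Condition (a) says that the
conditional mean of $\Psi(y,x^\top\beta)$ is the same for all symmetric noise
laws. The basic example is $\Psi(y,s)=\psi(y-s)/\E_f\psi'$ for a suitable odd
entire $\psi$. Its squared norm tends to \eqref{eq:huber} as $r\to0$. Define
\begin{equation}\label{eq:Vstar}
\cV(r)=\inf_{\Psi\text{ extended score}}\|\Psi\|_r^2,
\qquad
V_*(\gamma)=\inf\bigl\{V>0:\cV(\sqrt{\gamma V})\le V\bigr\}.
\end{equation}
Both functions are nondecreasing. The right limit of $V_*$ is denoted by
$V_*(\gamma+)$.

\subsection{Main results}

\begin{theorem}[Lower bound]\label{thm:lower}
Let Assumptions~\ref{as:f} and~\ref{as:p} hold. Fix $\delta\in(0,1)$ and $t>0$,
and let $a_p\ge1$ be integers with $a_p=o(\sqrt p)$. Every sequence of estimators
$(T_1,\dots,T_p)$ satisfies
\begin{equation}\label{eq:lower}
\limsup_{n\to\infty}\ \inf_{P\in\cP(\delta)}\ \frac1{a_p}\sum_{j=1}^{a_p}
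P\bigl(\sqrt n\,|T_j-\beta_j|\le t\bigr)
\le2\Phi\bigl(t/\sqrt{V_*(\gamma)}\bigr)-1
\end{equation}
and
\begin{equation}\label{eq:lowerMSE}
\liminf_{n\to\infty}\ \sup_{P\in\cP(\delta)}n\,\E_P(T_1-\beta_1)^2\ge V_*(\gamma).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{sec:lower}. Consider intervals of half-length
$1.96\sqrt{V/n}$ with $V<V_*(\gamma)$ and arbitrary centers. By \eqref{eq:lower},
for large $n$ there is a single law in $\cP(\delta)$ under which a positive
fraction of the first $a_p$ intervals fall short of $95\%$ coverage by a fixed
amount.

\begin{theorem}[Attainment]\label{thm:upper}
Let Assumptions~\ref{as:f} and~\ref{as:p} hold and let $V>V_*(\gamma+)$. There
exist $\delta>0$ and estimators $\hat b$ such that
\[
\limsup_{n\to\infty}\ \sup_{P\in\cP(\delta)}\ \max_{j\le p}\
n\,\E_P(\hat b_j-\beta_j)^2\le V .
\]
\end{theorem}

The proof is in Appendix~\ref{sec:upper}. A monotone function has at most
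countably many jumps, so the two theorems give the local minimax constant.

\begin{corollary}
Let Assumptions~\ref{as:f} and~\ref{as:p} hold. For all $\gamma$ outside a
countable set depending on $f$,
\[
\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \inf_T\sup_{P\in\cP(\delta)}
n\,\E_P(T-\beta_1)^2=V_*(\gamma),
\]
and the same holds with $\liminf$ in place of $\limsup$.
\end{corollary}

Suppose instead that $x\sim N(0,\Sigma)$ with $\Sigma$ known and invertible, and
that $\|\Sigma^{1/2}\beta\|\le\delta$. A linear change of variables gives the same
constant for the risk at $\beta_j$ divided by $(\Sigma^{-1})_{jj}$.

\subsection{Size of the variance bound}

\begin{proposition}\label{prop:size}
Let Assumption~\ref{as:f} hold.
\begin{itemize}
\item[(i)] For every $\gamma>0$ we have $1/I(f)<V_*(\gamma)<\infty$. Moreover,
\[
\lim_{\gamma\to0}V_*(\gamma)=\frac1{I(f)},
\qquad
\lim_{\gamma\to\infty}V_*(\gamma)=\int y^2f(y)\,dy\in(0,\infty].
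\]
\item[(ii)] For every even, continuously differentiable density $g$ for which the
two integrals are finite,
\[
V_*(\gamma)\ge\frac{1-\gamma^{-1}\int(g-f)^2/f}{\int g'^2/f}.
\]
\item[(iii)] Let $f$ be the Student density with $\alpha$ degrees of freedom. As
$\gamma\to\infty$, $V_*(\gamma)\asymp\gamma^{2/\alpha-1}$ if $\alpha<2$, and
$V_*(\gamma)\asymp\log\gamma$ if $\alpha=2$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{sec:aux}. For comparison, suppose that $\veps$ is
independent of $x$, and let $\psi$ be odd and Lipschitz with $\E_f\psi'>0$. When
$\hat\beta\equiv0$, the center of \eqref{eq:bsz} is
\begin{equation}\label{eq:simple}
\sum_ix_{ij}\psi(y_i)\Big/\sum_i\psi'(y_i).
\end{equation}
Stein's formula gives $\E[x_j\psi(y)]=\beta_j\E[\psi'(y)]$. Hence
\eqref{eq:simple} is asymptotically normal around $\beta_j$ for every $\gamma$,
with a variance that tends to \eqref{eq:huber} as $\delta\to0$. The choice
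$\psi=\ell$ gives the parametric bound $1/I(f)$. The gap between $1/I(f)$ and
$V_*(\gamma)$ is therefore due to the loss of independence alone. By part (i),
the advantage over the squared loss vanishes as $\gamma\to\infty$ when the
variance is finite.

\subsection{Example}

Let $f$ be the standard Cauchy density and $g$ the Cauchy density with scale
$\sigma$. Direct integration gives
\[
\int\frac{(g-f)^2}f=\frac{(\sigma-1)^2}{2\sigma},
\qquad
\int\frac{g'^2}f=\frac{1+\sigma^2}{4\sigma^3}.
\]
With $\sigma=1+\gamma$, Proposition~\ref{prop:size}(ii) yields
\[
V_*(\gamma)\ge\frac{2(1+\gamma)^2}{1+(1+\gamma)^2}\,(2+\gamma),
\qquad\text{so that}\qquad V_*(3/2)>6.03 .
\]

Now take the Huber loss with threshold $1$ and the Elastic-Net penalty with
$\ell_1$ weight $1$. With probability tending to one,
$\max_jn^{-1}\sum_i|x_{ij}|<1$, and then $\hat\beta=0$ for all responses.
Uniformly over $\cP(\delta)$, the variance estimate $\hat V$ in \eqref{eq:bsz}
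tends in probability to $8/\pi\approx2.55$ as $n\to\infty$ and then $\delta\to0$.
This is the correct variance under independence. For $\gamma=3/2$,
Theorem~\ref{thm:lower} shows that intervals of half-length
$1.96\sqrt{8/(\pi n)}$ have worst-case asymptotic coverage below $80\%$ over
$\cP(\delta)$. This holds for every $\delta>0$ and every choice of center.

\appendix

\section{Proof of the lower bound}\label{sec:lower}

We use two standard facts. First, an $m\times p$ standard Gaussian matrix $X$
satisfies \cite[Theorem II.13]{DS}
\begin{equation}\label{eq:DS}
\mathbb P(\|X\|_\op>\sqrt m+\sqrt p+u)\le e^{-u^2/2},\qquad u>0.
\end{equation}
Second, call a density $e^{-H}$ $\kappa$-strongly log-concave if
$H-\kappa\|\cdot\|^2/2$ is convex. Under such a density, every $1$-Lipschitz
function $F$ satisfies \cite{Ledoux}
\begin{equation}\label{eq:SLC}
\E e^{u(F-\E F)}\le e^{u^2/(2\kappa)}\quad(u\in\R),\qquad\Var F\le1/\kappa .
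\end{equation}

\subsection{Supporting propositions}

Let $\pi(y\mid z)$, $z\in\R^k$, be probability densities in $y$. Call $\pi$
\emph{$\Lambda$-regular} if it is bounded, positive and continuous, and if
$\nabla_z\log\pi$ is bounded and $\Lambda$-Lipschitz in $z$. For a matrix
$0\preceq Q\preceq I_k$, consider the model
\begin{equation}\label{eq:channel}
m\sim N(0,Q),\qquad Z\mid m\sim N(m,I_k-Q),\qquad y\mid Z,m\sim\pi(\cdot\mid Z).
\end{equation}
For a function $S(y,z)$, define
\[
\cI_Q(S)=\E\bigl[\E[S(y,Z)\mid y,m]^2\bigr].
\]
Let $\cQ$ be the set of matrices $0\preceq Q\preceq I_k$ such that
\begin{equation}\label{eq:cQ}
\gamma Q_{ll}\le\cI_Q(\partial_{z_l}\log\pi),\qquad l=1,\dots,k.
\end{equation}
The next two statements are proved in Appendices~\ref{sec:cavity}
and~\ref{sec:chain}.

\begin{proposition}\label{prop:cavity}
Let $p/n\to\gamma$, and let $\pi$ be $\Lambda$-regular with
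$\Lambda(1+\sqrt\gamma)^2<\gamma/2$. Let $U\in\R^{p\times k}$ have iid $N(0,1/p)$
entries. Given $U$, let $\cD=(x_i,y_i)_{i\le n}$ be iid with $x_i\sim N(0,I_p)$
and $y_i\mid x_i\sim\pi(\cdot\mid U^\top x_i)$. With probability tending to one,
the law of $U$ given $\cD$ is $(p/2)$-strongly log-concave. For every bounded $S$
that is continuous in $z$,
\[
\limsup_{n\to\infty}\E\bigl[\E[S(y_n,U^\top x_n)\mid\cD]^2\bigr]
\le\sup_{Q\in\cQ}\cI_Q(S).
\]
\end{proposition}

\begin{lemma}\label{lem:chain}
Let Assumption~\ref{as:f} hold, let $0<V<V_*(\gamma)$ and let $\delta,\Lambda>0$.
There exist $k\ge1$, a vector $\lambda\in\R^k$ with $\|\lambda\|<\delta$, and even
densities $f(\cdot\mid z,w)$ indexed by $(z,w)\in\R^k\times\R$, with
$|f(e\mid z,w)/f(e)-1|\le\delta$, such that
\[
\pi(y\mid z,w)=f(y-\lambda^\top z-w\mid z,w)
\]
has the following properties.
\begin{itemize}
\item[(i)] The kernel $\pi(y\mid z,0)$ is $\Lambda$-regular. The function
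$\partial_w\log\pi$ is bounded, and Lipschitz in $(z,w)$ uniformly in $y$.
\item[(ii)] For the kernel $\pi(y\mid z,0)$, the function
$S=\partial_w\log\pi|_{w=0}$ satisfies $\cI_Q(S)\le1/V$ for all $Q\in\cQ$.
\end{itemize}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $V<V_*(\gamma)$ and $M>0$. Apply Lemma~\ref{lem:chain} with $\Lambda$ as in
Proposition~\ref{prop:cavity}. Constants $C$ below may depend on the resulting
kernel, but not on $n$.

Write $x=(x',x'')$ with $x'\in\R^{a_p}$, and put $p'=p-a_p$. Draw independently
$\theta\sim N(0,M^2I_{a_p}/n)$ and $U\in\R^{p'\times k}$ with iid $N(0,1/p')$
entries. Let $P_{\theta,U}$ be the law with $x\sim N(0,I_p)$ and
\[
y\mid x\sim\pi(\cdot\mid U^\top x'',\theta^\top x').
\]
Its coefficient vector is $\beta=(\theta,U\lambda)$, and its noise satisfies
\eqref{eq:class}. Since $\|\beta\|\to\|\lambda\|$ in probability,
$P_{\theta,U}\in\cP(\delta)$ with prior probability tending to one. Since
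$a_p=o(\sqrt p)$,
\begin{equation}\label{eq:theta}
n\|\theta\|^4\to0\quad\text{in probability.}
\end{equation}
We modify the joint law of $\theta$ and the data twice, each time by $o(1)$ in
total variation.

\medskip\noindent\emph{Step 1: moving the signal into the design.}
Let $\tilde P_{\theta,U}$ be the law under which $(x'',y)$ is distributed as under
$P_{0,U}$ and, given $(x'',y)$, $x'\sim N(S\theta,I_{a_p})$ with
$S=S(y,U^\top x'')$. Put $w=\theta^\top x'$. By Lemma~\ref{lem:chain}(i), the
densities of $P_{\theta,U}$ and $\tilde P_{\theta,U}$ with respect to $P_{0,U}$
are
\[
\exp\{wS+O(w^2\wedge|w|)\}\qquad\text{and}\qquad\exp\{wS-\|\theta\|^2S^2/2\}.
\]
For $\|\theta\|\le1$, their square roots differ by at most
$C(w^2+\|\theta\|^2)e^{C|w|}$. The squared Hellinger distance between the $n$-fold
products is therefore at most $Cn\|\theta\|^4$. By \eqref{eq:theta} we may replace
$P_{\theta,U}$ by $\tilde P_{\theta,U}$.

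\medskip\noindent\emph{Step 2: integrating out $U$.}
Now $\cD=(x_i'',y_i)_{i\le n}$ and $U$ are independent of $\theta$, and they are
distributed as in Proposition~\ref{prop:cavity} in dimension $p'$. Let
$\mathbf S(U)=(S(y_i,U^\top x_i''))_{i\le n}$ and
$\bar{\mathbf S}=\E[\mathbf S(U)\mid\cD]$. The rest of the data is the matrix
$\mathbf S(U)\theta^\top$ plus independent standard Gaussian noise.

Given $(\cD,\theta)$, compare its law with that of
$\bar{\mathbf S}\theta^\top$ plus the same noise. The chi-square divergence is
\begin{equation}\label{eq:chi}
\E\Bigl[\exp\bigl\{\|\theta\|^2(\mathbf S(U)-\bar{\mathbf S})^\top
(\mathbf S(U')-\bar{\mathbf S})\bigr\}\Bigm|\cD,\theta\Bigr]-1,
\end{equation}
where $U$ and $U'$ are independent draws from the law of $U$ given $\cD$. With
probability tending to one, this law is $(p'/2)$-strongly log-concave and, by
\eqref{eq:DS}, the map $\mathbf S$ is $C\sqrt n$-Lipschitz. Also
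$\|\mathbf S(U')-\bar{\mathbf S}\|^2\le Cn$. Applying \eqref{eq:SLC} in $U$ bounds
\eqref{eq:chi} by $\exp(Cn\|\theta\|^4)-1$. So we may replace $\mathbf S(U)$ by
$\bar{\mathbf S}$.

\medskip\noindent\emph{Step 3: a Gaussian shift.}
In the resulting model, the posterior law of $\sqrt n\,\theta_j$ is normal with
variance $(\|\bar{\mathbf S}\|^2/n+M^{-2})^{-1}$. By exchangeability,
Proposition~\ref{prop:cavity} and Lemma~\ref{lem:chain}(ii),
\[
\limsup_n\E\|\bar{\mathbf S}\|^2/n\le1/V .
\]
The map $u\mapsto\Phi(t\sqrt u)$ is concave and increasing. Hence, under the
original prior conditioned on $\cP(\delta)$,
\[
\limsup_{n\to\infty}\max_{j\le a_p}\mathbb P(\sqrt n\,|T_j-\beta_j|\le t)
\le2\Phi\bigl(t\sqrt{V^{-1}+M^{-2}}\bigr)-1 .
\]
The prior does not depend on $t$. Integrating the tail probabilities and using
Fatou's lemma gives
$\liminf_nn\,\E(T_1-\beta_1)^2\ge(V^{-1}+M^{-2})^{-1}$. Letting $M\to\infty$ and
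$V\uparrow V_*(\gamma)$ proves \eqref{eq:lower} and \eqref{eq:lowerMSE}. \qed

\section{Posterior means in multi-index models}\label{sec:cavity}

\begin{proof}[Proof of Proposition~\ref{prop:cavity}]
Let $X$ be the design matrix. The log-likelihood
$U\mapsto\sum_i\log\pi(y_i\mid U^\top x_i)$ has a
$\Lambda\|X\|_\op^2$-Lipschitz gradient, and the prior is $p$-strongly
log-concave. The first claim follows from \eqref{eq:DS}. It also holds given the
first $n-1$ observations.

Let $\langle\cdot\rangle$ denote integration against the posterior given the first
$n-1$ observations. Let $\bar U_i$ be the posterior mean given the first $i$
observations, and $Q_i=\bar U_i^\top\bar U_i$. These matrices are bounded in $L^2$
by Jensen's inequality. Also $Q_{n-1}\preceq\langle U^\top U\rangle\to I_k$ in
probability. It suffices to work along a subsequence on which $Q_{n-1}$ converges
in law to a random matrix $Q$, and then $0\preceq Q\preceq I_k$.

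\medskip\noindent\emph{Step 1: the law of $U^\top x_n$.}
Let $U^1,U^2,\dots$ be independent draws from $\langle\cdot\rangle$. Each has the
prior as its marginal law, so $(U^a)^\top U^a\to I_k$. For $a\ne b$,
\[
(U^a)^\top U^b-Q_{n-1}
=(U^a-\bar U_{n-1})^\top U^b+\bar U_{n-1}^\top(U^b-\bar U_{n-1})\to0
\]
in probability, by the variance bound in \eqref{eq:SLC}. Given the draws, the
vectors $(U^a)^\top x_n$ are jointly Gaussian with these covariances. So, jointly
with $Q_{n-1}$, any finite number of them converge in law to vectors that are iid
$N(m,I_k-Q)$ given $(Q,m)$, where $m\mid Q\sim N(0,Q)$.

Let $\nu_n$ be the law of $U^\top x_n$ under $\langle\cdot\rangle$. It is a random
measure with tight mean. We have just shown the convergence of all mixed moments
of integrals of bounded continuous functions against $\nu_n$, jointly with
$Q_{n-1}$. Therefore
\begin{equation}\label{eq:nu}
(Q_{n-1},\nu_n)\to\bigl(Q,N(m,I_k-Q)\bigr)\quad\text{in law.}
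\end{equation}

\medskip\noindent\emph{Step 2: adding the last observation.}
Bayes' formula and \eqref{eq:SLC} give, with probability tending to one,
\[
\|\bar U_n-\bar U_{n-1}\|
\le\frac{\sqrt{2/p}\,\sup\pi}{\langle\pi(y_n\mid U^\top x_n)\rangle}.
\]
The denominator is the conditional density of $y_n$, evaluated at $y_n$. It is
below $u$ with probability at most $2Au+\mathbb P(|y_n|>A)$ for any $A$. Since
$y_n$ is tight, $Q_n-Q_{n-1}\to0$ in probability.

Write $[S]_i=\E[S(y_i,U^\top x_i)\mid\cD]$. Given the first $n-1$ observations and
$x_n$, the mean of $[S]_n[S']_n$ is
\[
\int\frac{\nu_n(S\pi)\,\nu_n(S'\pi)}{\nu_n(\pi)}\,dy,
\]
where $\nu_n$ integrates over $z$. Let $S,S'$ be bounded and continuous in $z$.
The integrand is then dominated by a multiple of the density $\nu_n(\pi)$, so the
display is a bounded, weakly continuous function of $\nu_n$. By \eqref{eq:nu}, for
every bounded Lipschitz function $\chi$,
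\begin{equation}\label{eq:limit}
\E\bigl[\chi(Q_n)[S]_n[S']_n\bigr]\to\E\bigl[\chi(Q)\,\bar S\,\bar S'\bigr],
\end{equation}
where bars denote conditional means given $(y,m,Q)$ in \eqref{eq:channel}. By
truncation and Jensen's inequality, \eqref{eq:limit} also holds when
$S(y,z)=z_l$.

\medskip\noindent\emph{Step 3: the fixed point equation.}
Let $g=\nabla_z\log\pi$. Integration by parts in the posterior gives
$p\bar U_n=\sum_ix_i[g]_i^\top$, and so $pQ_n=\sum_i[z]_i[g]_i^\top$. By
exchangeability and \eqref{eq:limit},
\[
\gamma\,\E[\chi(Q)Q]=\E[\chi(Q)\bar Z\bar g^\top].
\]
In \eqref{eq:channel}, Stein's formula gives $\bar Z=m+(I_k-Q)\bar g$, and
$\E[\bar g\mid m,Q]=0$. Since $\chi$ is arbitrary, $\gamma Q=(I_k-Q)B$ almost
surely, where $B=\E[\bar g\bar g^\top\mid Q]$. Thus
$Q=B(\gamma I_k+B)^{-1}\preceq B/\gamma$, and so $Q\in\cQ$ almost surely. Taking
$\chi=1$ and $S'=S$ in \eqref{eq:limit} finishes the proof.
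\end{proof}

\section{A chain of hidden directions}\label{sec:chain}

\subsection{The dual form of $\cV$}

Let $\cE$ be the space of even functions with integral zero that are finite linear
combinations of translates of $\varphi$. Since $f(y)\ge f(0)e^{-L|y|}$, every
derivative of such a function is $O(f)$. For
$\eta=(\eta_0,\dots,\eta_D)\in\cE^{D+1}$, define
\begin{equation}\label{eq:J}
\zeta_i=-f'\,1_{\{i=0\}}+\sum_{d=i}^D\binom di(-1)^{d-i}\eta_d^{(d-i)},
\qquad
J_\eta(r)=\sum_{i=0}^D\frac{i!}{r^{2i}}\int\frac{\zeta_i^2}f .
\end{equation}

\begin{lemma}\label{lem:dual}
For every $r>0$, the infimum defining $\cV(r)$ is finite and attained, and
$1/\cV(r)=\inf_{D,\eta}J_\eta(r)$. In particular $\cV$ is lower semicontinuous.
\end{lemma}

\begin{proof}
Work in the Hilbert space of all $\Psi$ with $\|\Psi\|_r<\infty$. For $h\in\cE$,
the function $A_h(s)=\int\Psi(y,s)h(y-s)\,dy$ is entire. Condition (a) implies
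$A_h\equiv0$.

Conversely, suppose that $A_h\equiv0$ for all $h\in\cE$. Fix a real $s$ and let
$\chi$ be the even part of $\Psi(s+\cdot,s)$. Taking
$h=\varphi(\cdot-a)+\varphi(\cdot+a)-2\varphi$ shows that $\chi*\varphi$ is a
constant $c$. Then $(\chi-c)\varphi$ has zero Laplace transform, so $\chi=c$
almost everywhere. This is (a).

The subspace defined by (a) is thus the common kernel of the continuous
functionals $\Psi\mapsto A_h^{(d)}(0)$, for $h\in\cE$ and $d\ge0$. The functional
$\Psi\mapsto\E_f[\psi_0\ell]$ does not vanish on it, as $\sin((y-s)/T)$ shows for
large $T$. By the projection theorem, $\cV(r)$ is attained, and $1/\cV(r)$ is the
squared distance from this functional to the span of the previous ones. By
Leibniz' rule,
\[
\E_f[\psi_0\ell]+\sum_{d=0}^DA_{\eta_d}^{(d)}(0)=\sum_{i=0}^D\int\psi_i\zeta_i,
\]
and the right-hand side is a functional of squared norm $J_\eta(r)$.
\end{proof}

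\subsection{Proof of Lemma~\ref{lem:chain}}

\emph{Step 1: the links.}
Choose $r_1>0$ with $r_1^2<\min\{\gamma/I(f),\gamma V\}$. Since $V<V_*(\gamma)$,
the function $\gamma\cV(r)-r^2$ is positive on $[r_1,\sqrt{\gamma V}]$. It is
lower semicontinuous, so it is bounded away from zero there. Take a fine enough
grid $r_1<\dots<r_{k+1}=\sqrt{\gamma V}$. By Lemma~\ref{lem:dual} there are $D$
and $\eta_l=(\eta_{l,0},\dots,\eta_{l,D})\in\cE^{D+1}$ such that
\begin{equation}\label{eq:links}
J_{\eta_l}(r_{l-1})<\gamma/r_l^2,\qquad l=2,\dots,k+1 .
\end{equation}
For $d\le D$, choose a smooth compactly supported function $\tilde H_d$ with
\begin{equation}\label{eq:moments}
\int\tilde H_d(z)z^i\varphi(z)\,dz=d!\,1_{\{i=d\}},\qquad i=0,\dots,d .
\end{equation}
This is possible because the functions $z^i\varphi(z)$ are linearly independent.
These objects are now fixed. Constants in $O(\cdot)$ may depend on them, but not on
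the small parameter $\tau$ introduced next.

\medskip\noindent\emph{Step 2: the kernel.}
Put $\lambda_1=\tau$ and $\lambda_{l+1}=\lambda_l^{D+3}$. Let
$\lambda=(\lambda_1,\dots,\lambda_k)$ and $z_{k+1}=w/\lambda_{k+1}$. Define
\begin{align}
f(e\mid z,w)&=f(e)+\sum_{l=2}^{k+1}\lambda_l\,\frac{\sin(\tau z_l)}\tau\,
\Theta_l(e,z_{l-1}),\label{eq:kernel}\\
\Theta_l(e,v)&=\sum_{d=0}^D\lambda_{l-1}^{-d}\,\tilde H_d(v)\,\eta_{l,d}(e).\notag
\end{align}
The $l$-th summand in \eqref{eq:kernel} is even in $e$ and has integral zero. We
have $\lambda_l/(\tau\lambda_{l-1}^D)\le\lambda_{l-1}^2$. So this summand and its
derivatives of order at most two in $(e,z_1,\dots,z_{k+1})$ are
$O(\lambda_{l-1}^2)f(e)$.

Hence \eqref{eq:kernel} is an even density within a factor $1+O(\tau^2)$ of $f$.
By Assumption~\ref{as:f}, the gradient of $\log\pi$ in $(z_1,\dots,z_{k+1})$ is
$O(\tau)$ and is $O(\tau^2)$-Lipschitz. For small $\tau$, this proves every claim
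except (ii).

From now on $z_{k+1}=0$. Let $S_l=\lambda_l^{-1}\partial_{z_l}\log\pi$, so that
$S=S_{k+1}$. With $e=y-\lambda^\top z$ and $\Theta_1=0$,
\begin{equation}\label{eq:Sl}
S_l\,\pi=-f'(e)+\cos(\tau z_l)\,\Theta_l(e,z_{l-1})+O(\tau)f(e).
\end{equation}
The derivative in $z_l$ of the $(l+1)$-th summand is part of the remainder, since
it is $O(\lambda_l^2)f(e)$ before division by $\lambda_l$. We prove by induction
that
\begin{equation}\label{eq:induction}
\limsup_{\tau\to0}\ \sup_{Q\in\cQ}\cI_Q(S_l)<\gamma/r_l^2,
\qquad l=1,\dots,k+1 .
\end{equation}
The case $l=k+1$ gives (ii). For $l=1$ we have
$\cI_Q(S_1)\le\E S_1^2=I(f)+O(\tau)$, which is enough.

\medskip\noindent\emph{Step 3: reduction to one hidden coordinate.}
Assume \eqref{eq:induction} for an index $j\le k$. Put $l=j+1$ and
$\varrho=\lambda_j/r_j$. By \eqref{eq:cQ}, there is $c>0$ such that for small
$\tau$ every $Q\in\cQ$ satisfies
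\[
(1+c)Q_{jj}\le\varrho^2,\qquad\|Q\|_\op\le\tr Q=O(\tau^2).
\]
For any $v\in\R^k$,
\[
v^\top Qv\le(1+c)Q_{jj}v_j^2+(1+1/c)\|Q\|_\op\sum_{i\ne j}v_i^2 .
\]
So for small $\tau$ we have $Q\preceq Q'\preceq I_k$, where $Q'$ is diagonal with
$Q'_{jj}=\varrho^2$ and all other diagonal entries equal to $1$. The models
\eqref{eq:channel} for $Q$ and $Q'$ can be coupled as a Markov chain
$m\to m'\to Z\to y$. By Jensen's inequality, $\cI_Q(S_l)\le\cI_{Q'}(S_l)$.

\medskip\noindent\emph{Step 4: the information in one link.}
Under $Q'$, conditioning on $m'$ means fixing $z_i$ for $i\ne j$, together with a
standard normal variable $G$ such that $Z_j\sim N(\varrho G,1-\varrho^2)$. Let
$\E'$ denote the integral over $Z_j$, and let $u=y-\sum_{i\ne j}\lambda_iz_i$.
Then $e=u-\lambda_jZ_j$ and
\begin{equation}\label{eq:ratio}
\cI_{Q'}(S_l)=\E\int\frac{(\E'[S_l\pi])^2}{\E'[\pi]}\,du .
\end{equation}
By Jensen's inequality,
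$\E'[\pi]\ge(1-O(\tau^2))\,e^{-L\tau(1+|G|)}f(u)$.

Let $H_i$ be the monic Hermite polynomials. By Mehler's formula, the conditional
density of $Z_j$ at a point $v$ has the Taylor series
$\varphi(v)\sum_i\varrho^iH_i(v)H_i(G)/i!$ in $\varrho$. Its $i$-th derivative in
$\varrho$ is $O((1+|G|)^i)$, uniformly for $\varrho\le1/2$ and $v$ in a compact
set.

Multiply this density by $\eta_{l,d}(u-\lambda_jv)$ and expand to order $d$ in
$\lambda_j$, recalling that $\varrho=\lambda_j/r_j$. The coefficient of
$\lambda_j^a$ is $\varphi(v)$ times a polynomial in $v$ of degree at most $a$. By
\eqref{eq:moments}, integration against $\tilde H_d$ removes the terms with $a<d$
and extracts the leading coefficient for $a=d$. Thus
\begin{multline*}
\lambda_j^{-d}\,\E'\bigl[\tilde H_d(Z_j)\,\eta_{l,d}(u-\lambda_jZ_j)\bigr]\\
=\sum_{i=0}^d\binom di\frac{H_i(G)}{r_j^i}(-1)^{d-i}\eta_{l,d}^{(d-i)}(u)
+O(\tau)(1+|G|)^{d+1}f(u).
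\end{multline*}
By Assumption~\ref{as:f}, $\E'[f'(e)]=f'(u)+O(\tau)e^{C|G|}f(u)$ and
$\E'[f(e)]\le Ce^{C|G|}f(u)$. Insert these estimates in \eqref{eq:Sl}. With
$\zeta_i$ defined from $\eta_l$ as in \eqref{eq:J},
\[
\E'[S_l\pi]=\sum_{i=0}^Dr_j^{-i}H_i(G)\zeta_i(u)+O(\tau)(1+|z_l|)e^{C|G|}f(u).
\]
Each $\zeta_i$ is $O(f)$, and $\E[H_i(G)H_{i'}(G)]=i!\,1_{\{i=i'\}}$. Dominated
convergence in \eqref{eq:ratio} gives
\[
\limsup_{\tau\to0}\cI_{Q'}(S_l)\le J_{\eta_l}(r_j).
\]
Together with \eqref{eq:links}, this proves \eqref{eq:induction} for $l$. \qed

\section{Proof of the upper bound}\label{sec:upper}

\subsection{The estimator}

Let $V>V_*(\gamma+)$. Choose $\gamma'>\gamma$ and $V'$ such that
$V_*(\gamma')<V'<V$ and $\gamma V'<\gamma'V_*(\gamma')$. Put $r^2=\gamma V'$ and
$r_1^2=\gamma'V_*(\gamma')$, and fix $r_2\in(r,r_1)$. Since $\cV$ is
nondecreasing, $\cV(r_1)\le V_*(\gamma')$. By Lemma~\ref{lem:dual} there is an
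extended score $\Psi$ with $\|\Psi\|_{r_1}^2\le V_*(\gamma')$. We can therefore
fix $\gamma_1>\gamma$ with
\begin{equation}\label{eq:slack}
\sqrt{\gamma_1}\,\|\Psi\|_r<r .
\end{equation}
Centering the functions $\psi_d$ preserves (a) and (b) and does not increase the
norms. So we assume $\E_f\psi_d=0$ for all $d$. Constants $C$ below depend only on
these choices and on $f$.

The constant in (a) is $c(s)=\int\Psi(y,s)\varphi(y-s)\,dy$. It extends to an
entire function bounded by $Ce^{C|s|^2}$. For real $s$ it also equals
$\int\Psi(y,s)\{f(y-s)-f(y)\}\,dy$, so $c'(0)=1$ by (b). Hence, with
$G\sim N(0,1)$, the function $\kappa(v)=\E c'(\sqrt v\,G)$ is analytic near $0$
and $\kappa(0)=1$. For $\omega=(x,y)$, set
\[
F(\omega;b)=\Psi(y,x^\top b)/\kappa(b^\top b).
\]
If $P\in\cP(\delta)$, symmetry gives
$\E_P[\Psi(y,x^\top\beta)\mid x]=c(x^\top\beta)$. By Stein's formula, for small
$\delta$ the vector $b=\beta$ solves
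\begin{equation}\label{eq:fixed}
b=\int xF(\omega;b)\,d\mu(\omega)
\end{equation}
with $\mu=P$.

Expand $F$ in powers of $b$ and solve \eqref{eq:fixed} formally as
$b=\sum_{j\ge1}b_j(\mu)$, with $b_j$ homogeneous of degree $j$ in $\mu$. Each
$b_j(\mu)$ is a polynomial in finitely many integrals against $\mu$. So
$b_j(\mu)=\int h_j\,d\mu^{\otimes j}$ for a symmetric $\R^p$-valued kernel $h_j$;
for instance $h_1=x\psi_0(y)$. With $K=\lfloor\log^2n\rfloor$, the estimator is
\begin{equation}\label{eq:estimator}
\hat b=\sum_{j=1}^K\binom nj^{-1}\sum_{i_1<\dots<i_j}
h_j(\omega_{i_1},\dots,\omega_{i_j}).
\end{equation}

We record a crude bound on the kernels. Fix $x_1,\dots,x_j$, put
$R=1+\max_i\|x_i\|$, and take norms in $L^2(f^{\otimes j})$ over the responses.
The recursion for the kernels is majorized by the one for the power series
solution $B(z)$ of $B=zCR/(1-CRB)$. Therefore
\begin{equation}\label{eq:crude}
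\|h_j\|_{L^2(f^{\otimes j})}\le(CR)^{2j}.
\end{equation}

For sharp bounds we use the symmetric Hermite tensors $\mathbf H_d(x)$, defined by
\[
\exp(x^\top b-b^\top b/2)=\sum_d\langle\mathbf H_d(x),b^{\otimes d}\rangle/d!.
\]
Let $x\sim N(0,I_p)$ and let $M$ be a tensor with entries in a Hilbert space. The
variables $\langle\mathbf H_d(x),M\rangle$ of different degrees are orthogonal,
and for $q\ge2$
\begin{equation}\label{eq:hyper}
\bigl(\E\|\langle\mathbf H_d(x),M\rangle\|^q\bigr)^{1/q}
\le(q-1)^{d/2}\sqrt{d!}\,\|M\| .
\end{equation}
This is Gaussian hypercontractivity \cite[Chapter 5]{Janson}. It extends to
Hilbert-valued functions because the Mehler operator is positive.

The coefficient of $\langle\mathbf H_d(x),b^{\otimes d}\rangle/d!$ in
$\Psi(y,x^\top b)$ is $\sum_i(b^\top b)^i\psi_{d+2i}(y)/(2^ii!)$. We have
$\|\psi_d\|_f\le C\sqrt{d!}\,r_1^{-d}$ and $(2i)!\le4^ii!^2$. Also
$\binom{d+2i}d\le t^{-d}(1-t)^{-2i}$ for $t=r_2^2/r_1^2$. Multiplying by the power
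series of $1/\kappa$, we obtain
\begin{equation}\label{eq:wick}
F(\omega;b)=\sum_{d,i\ge0}(b^\top b)^i\,\psi_{d,i}(y)\,
\frac{\langle\mathbf H_d(x),b^{\otimes d}\rangle}{d!},
\qquad
\|\psi_{d,i}\|_f\le C^{i+1}\sqrt{d!}\,r_2^{-d},
\end{equation}
where $\psi_{d,0}=\psi_d$ and $\E_f\psi_{d,i}=0$.

\subsection{An algebra for the derivatives}

Let $P_0=N(0,I_p)\otimes f$. For $\delta_0\in(0,1)$ and $\|u\|\le1$, put
\[
w(x)=\exp\{\delta_0(1+L|x^\top u|)\},\qquad d\nu=w\,dP_0 .
\]
We consider complex measures $\mu$ such that
\begin{equation}\label{eq:mu}
|d\mu/dP_0-1|\le w-1 .
\end{equation}
Call a tuple $A=(\omega_1,\dots,\omega_m)$ \emph{good} if the matrix with columns
$x_1,\dots,x_m$ has squared operator norm at most $\gamma_1n$. Subtuples of good
tuples are good.

For $N\le K$, let $\cF$ be the Hilbert space of symmetric complex functions $Y$ on
good tuples of lengths $0,\dots,N$, with
\[
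\|Y\|^2=\sum_{m=0}^N\frac1{m!\,n^m}\int_{\rm good}|Y|^2\,d\nu^{\otimes m}.
\]
The product $(YY')(A)=\sum_{A'\subset A}Y(A')Y'(A\setminus A')$ is continuous and
makes $\cF$ a commutative algebra. Scalars are identified with functions supported
on the empty tuple. The map $Y\mapsto Y^\circ=Y(\emptyset)$ is multiplicative.

For a square integrable $\cF$-valued function $Z(\omega)$, define
\[
\Bigl(\int Z\,dW\Bigr)(A)=\sum_{\omega\in A}Z(\omega)(A\setminus\omega).
\]
This operation commutes with multiplication by elements of $\cF$. The
Cauchy--Schwarz inequality and the definition of a good tuple give, respectively,
\begin{equation}\label{eq:create}
\Bigl\|\int Z\,dW\Bigr\|^2\le\frac Nn\int\|Z\|^2d\nu,
\qquad
\Bigl\|\int xZ\,dW\Bigr\|^2\le\gamma_1\int\|Z\|^2d\nu .
\end{equation}
The second norm is that of $\cF^p$. Substituting $\mu+W$ for $\mu$ in the
polynomial $b_j$ produces all its derivatives. Indeed, by the definition of the
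product,
\begin{equation}\label{eq:deriv}
b_j(\mu+W)(\omega_1,\dots,\omega_m)
=\frac{j!}{(j-m)!}\int h_j(\omega_1,\dots,\omega_m,\cdot)\,d\mu^{\otimes(j-m)}
\end{equation}
for $m\le j$, and the value is $0$ for $m>j$.

For a finite family $b=(b^\iota)$ in $\cF$, let $|b|_\col$ be the operator norm of
$Y\mapsto(b^\iota Y)_\iota$. Let $|b|_\row$ be the operator norm of
$(Y^\iota)\mapsto\sum_\iota b^\iota Y^\iota$. The following properties follow from
the definitions.
\begin{itemize}
\item Both norms are submultiplicative under tensor products, and both satisfy
$|Tb|\le\|T\|_\op|b|$ for a scalar matrix $T$.
\item Both norms are at least $\|b^\circ\|$, with equality if $b=b^\circ$.
\item Multiplication by $b^\top b'$ has operator norm at most
$|b|_\row|b'|_\col$.
\end{itemize}

\begin{lemma}\label{lem:algebra}
There are $\delta_0>0$, $z_0>1$ and $C$ such that, for all large $n$, all
$1\le N\le K$, all $u$ and all $\mu$ satisfying \eqref{eq:mu},
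\begin{align}
\Bigl|\sum_{j\le N}b_j(\mu+W)\Bigr|_\col&\le r+Cz_0^{-N},\label{eq:colbound}\\
|b_N(\mu+W)-b_N(\mu)|_\row&\le C\sqrt{N/n}\;z_0^{-N}.\label{eq:rowbound}
\end{align}
If moreover $\mu=P\in\cP(\delta)$ with $\delta$ small enough, then
$\|\sum_{j\le N}b_j(P)-\beta\|\le Cz_0^{-N}$.
\end{lemma}

\begin{proof}
For small $\epsilon\in(0,r)$, let
$\mathcal B=\{b\in\cF^p:|b|_\col\le r,\ |b|_\row\le\epsilon\}$. On $\mathcal B$,
multiplication by $b^\top b$ has norm at most $r\epsilon$. Define $F(\omega;b)$ by
\eqref{eq:wick}, and put
\[
G_\mu(b)=\int xF(\omega;b)\,d\mu,\qquad G_W(b)=\int xF(\omega;b)\,dW .
\]
The estimates below also show that these series converge uniformly on
$\mathcal B$. Their constants do not depend on $\epsilon$ or $\delta_0$.

\medskip\noindent\emph{The map $G_\mu$.}
We have $G_\mu(b)=\sum_{d,i}(b^\top b)^iT_{d,i}b^{\otimes d}$ for scalar matrices
$T_{d,i}$. Since $\E_f\psi_{d,i}=0$, we may replace $\mu$ by $\mu-P_0$ in their
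definition. For a unit vector $a$, $\E[|a^\top x|^2(w-1)^2]\le C\delta_0^2$. The
Cauchy--Schwarz inequality then gives
$\|T_{d,i}\|_\op\le\delta_0C^{i+1}r_2^{-d}$. Hence
\begin{equation}\label{eq:white}
|G_\mu(b)|_\col+|G_\mu(b)|_\row\le C\delta_0,
\qquad
|G_\mu(b)-G_\mu(b')|_\row\le C\delta_0|b-b'|_\row
\end{equation}
on $\mathcal B$. The second bound follows by telescoping the powers and writing
$b^\top b-b'^\top b'=(b-b')^\top(b+b')$.

\medskip\noindent\emph{The column norm of $G_W$.}
Let $\|Y\|=1$, so that $\|b^{\otimes d}Y\|\le r^d$. By orthogonality, the terms of
$F(\omega;b)Y$ with $i=0$ have total norm at most $\|\Psi\|_r$ in $L^2(P_0)$. The
terms with $i\ge1$ contribute at most $C\epsilon$.

Fix $q>2$ with $r\sqrt{q-1}<r_2$. Apply H\"older's inequality in $x$ and
\eqref{eq:hyper} to each term. This bounds the norm of $F(\omega;b)Y$ in
$L^2((w-1)P_0)$ by $C\sqrt{\delta_0}$. By \eqref{eq:create},
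\begin{equation}\label{eq:blackcol}
|G_W(b)|_\col\le\sqrt{\gamma_1}\bigl(\|\Psi\|_r+C\epsilon+C\sqrt{\delta_0}\bigr).
\end{equation}

\medskip\noindent\emph{The row norm of $G_W$.}
Let $Y\in\cF^p$ have norm one. The Hermite recursion gives
\[
\langle\mathbf H_d,b^{\otimes d}\rangle\,x^\top Y
=\langle\mathbf H_{d+1},b^{\otimes d}\otimes Y\rangle
+d\,\langle\mathbf H_{d-1},b^{\otimes(d-1)}\rangle\,b^\top Y .
\]
By \eqref{eq:hyper}, its $L^q$ norm is at most
$2(q-1)^{(d+1)/2}\sqrt{(d+1)!}\,r^d$. Summing in \eqref{eq:wick} gives
$\int\|F(\omega;b)\,x^\top Y\|^2d\nu\le C$. By \eqref{eq:create},
\begin{equation}\label{eq:blackrow}
|G_W(b)|_\row\le C\sqrt{N/n}.
\end{equation}

\medskip\noindent\emph{Iteration.}
Choose $\epsilon$ small, then $\delta_0$ small, then $z_0\in(1,2)$ close to $1$.
By \eqref{eq:slack} and \eqref{eq:white}--\eqref{eq:blackrow}, for large $n$ and
complex $|z|\le z_0$, the map $z(G_\mu+G_W)$ sends $\mathcal B$ into itself. We
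may also assume that $zG_\mu$ is $\frac12$-Lipschitz in the row norm. Put
\[
b^{(0)}=0,\qquad b^{(t+1)}=z(G_\mu+G_W)(b^{(t)}).
\]
The scalar parts $(b^{(t)})^\circ$ follow the same recursion without $G_W$. By
induction and \eqref{eq:blackrow},
\[
|b^{(t)}-(b^{(t)})^\circ|_\row\le C\sqrt{N/n}\qquad\text{for all }t .
\]

The iterate $b^{(N)}$ is analytic in $z$. Each iteration fixes one more Taylor
coefficient, so its coefficient of $z^j$ is $b_j(\mu+W)$ for $j\le N$. Cauchy's
estimate gives \eqref{eq:rowbound}. It also shows that $\sum_{j\le N}b_j(\mu+W)$
is within $Cz_0^{-N}$ of $b^{(N)}|_{z=1}$ in the column norm, which gives
\eqref{eq:colbound}.

Finally, let $\mu=P$, with $\delta\le\epsilon$ small. Then $\beta\in\mathcal B$ is
a fixed point of $G_P$ by \eqref{eq:fixed}. So the scalar part of
$b^{(N)}|_{z=1}$ is within $2^{-N}\epsilon$ of $\beta$, and the last claim
follows.
\end{proof}

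\subsection{Proof of Theorem~\ref{thm:upper}}

Let $P\in\cP(\delta)$ with $\delta<\delta_0$ small. Take $u=\beta/\delta$ and
$\vartheta=\delta/\delta_0$. By \eqref{eq:class} and Assumption~\ref{as:f},
\begin{equation}\label{eq:LR}
|dP/dP_0-1|\le w^\vartheta-1\le\vartheta(w-1).
\end{equation}
In particular $\mu=P$ satisfies \eqref{eq:mu}. By Lemma~\ref{lem:algebra}, the bias
of $\hat b$ has norm at most $Cz_0^{-K}=o(n^{-1/2})$. All bounds below are uniform
in $P$ and in a real unit vector $a$.

Let $\Gamma_m^\mu$ be the inner product of $a$ with the right-hand side of
\eqref{eq:deriv}, summed over $m\le j\le K$. The Hoeffding decomposition of
\eqref{eq:estimator} gives
\[
\Var_P(a^\top\hat b)\le\sum_{m=1}^K\frac{(n-m)!}{m!\,n!}
\int|\Gamma_m^P|^2\,dP^{\otimes m}.
\]
By \eqref{eq:DS}, a tuple of length at most $K$ fails to be good with probability
at most $e^{-cn}$, for some $c>0$. This event depends only on the covariates. By
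\eqref{eq:crude}, \eqref{eq:LR} and the Cauchy--Schwarz inequality, such tuples
contribute at most $n^{CK}e^{-cn/2}=o(1/n)$. For a positive measure $\xi$, write
\[
[\Gamma]_\xi^2=\sum_{m=1}^K\frac1{m!\,n^m}\int_{\rm good}|\Gamma_m|^2\,d\xi^{\otimes m}.
\]
Since $K^2=o(n)$, we have shown that
\begin{equation}\label{eq:var}
\Var_P(a^\top\hat b)\le(1+o(1))[\Gamma^P]_P^2+o(1/n).
\end{equation}

Apply \eqref{eq:rowbound} with $N=j$ for each $j\le K$. For every $\mu$ satisfying
\eqref{eq:mu}, this gives
\begin{equation}\label{eq:order}
[\Gamma^\mu]_\nu\le\sum_{j\le K}C\sqrt{j/n}\;z_0^{-j}\le C/\sqrt n .
\end{equation}
We get the sharp constant first at $P_0$. The kernels $h_j$ are equivariant under
rotations of the covariates, while $P_0$ and the set of good tuples are invariant.
So $[\Gamma^{P_0}]_{P_0}$ does not depend on $a$. Average over an orthonormal
basis, and use $P_0\le\nu$ and \eqref{eq:colbound} with $N=K$. This yields
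\begin{equation}\label{eq:center}
[\Gamma^{P_0}]_{P_0}^2\le(r+o(1))^2/p=(V'+o(1))/n .
\end{equation}

It remains to pass from $P_0$ to $P$. By \eqref{eq:LR}, the measure
$P_0+z(P-P_0)$ satisfies \eqref{eq:mu} for all complex $|z|\le1/\vartheta$. The
Schwarz lemma and \eqref{eq:order} give
\[
[\Gamma^P-\Gamma^{P_0}]_\nu\le C\vartheta/\sqrt n .
\]
Also
$dP^{\otimes m}/dP_0^{\otimes m}\le\prod_iw(x_i)^\vartheta\le1+\vartheta\prod_iw(x_i)$.
Therefore, by \eqref{eq:order} and \eqref{eq:center},
\[
[\Gamma^P]_P^2\le[\Gamma^P]_{P_0}^2+\vartheta[\Gamma^P]_\nu^2
\le(V'+C\vartheta+o(1))/n .
\]
Choose $\delta$ so small that $V'+C\vartheta\le V$. The theorem follows from
\eqref{eq:var} and the bound on the bias. \qed

\section{Auxiliary bounds on $V_*$}\label{sec:aux}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
\emph{Upper bounds.}
Let $\veps\sim f$ and $m(T)=\E\min(\veps^2/T^2,1)$, which tends to $0$ as
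$T\to\infty$. If $m(T)\le1/4$, then $\E\cos(\veps/T)\ge1/2$, and
\[
\Psi(y,s)=T\,\frac{\sin((y-s)/T)-\E\sin((\veps-s)/T)}{\E\cos(\veps/T)}
\]
is an extended score. The variances of $\sin(\veps/T)$ and $\cos(\veps/T)$ are at
most $4m(T)$. So $\|\psi_d\|_f^2\le16T^{2-2d}m(T)$ and
$\|\Psi\|_T^2\le44T^2m(T)$. Hence
\begin{equation}\label{eq:Tbound}
V_*(\gamma)\le T^2/\gamma\qquad\text{whenever }m(T)\le\min\{1/4,\,1/(44\gamma)\}.
\end{equation}
This proves that $V_*$ is finite. It gives the upper bounds in (iii) with
$T=C\gamma^{1/\alpha}$ for $\alpha<2$ and $T^2=C\gamma\log\gamma$ for $\alpha=2$.

If $\E\veps^2<\infty$, then $\Psi(y,s)=y$ is an extended score, so
$V_*(\gamma)\le\E\veps^2$ for all $\gamma$.

If $\psi$ is a finite linear combination of sines with $\E_f[\psi\ell]=1$, the
extended score $\psi(y-s)$ shows that
$\lim_{\gamma\to0}V_*(\gamma)\le\|\psi\|_f^2$. Linear combinations of sines are
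dense among the odd functions of $L^2(f)$. Approximating $\ell/I(f)$ gives
$\lim_{\gamma\to0}V_*(\gamma)\le1/I(f)$.

\medskip\noindent\emph{Lower bounds.}
By (b) and the Cauchy--Schwarz inequality, $V_*=V_*(\gamma)\ge1/I(f)$. Let
$r^2=\gamma V_*$. As in Appendix~\ref{sec:upper}, there is an extended score with
$\|\Psi\|_r^2\le V_*$. Let $\psi$ be the odd part of $\psi_0$.

For an even, smooth, compactly supported $h$ with integral zero, (a) gives
$\int\Psi(y,s)h(y-s)\,dy=0$ for all real $s$. Differentiating at $s=0$ gives
$\int\psi_1h=\int\psi h'$. So $\psi$ is locally absolutely continuous, and $\psi'$
is a constant minus the even part of $\psi_1$. Integration by parts and (b) give
$\E_f\psi'=1$. Keeping two terms of $\|\Psi\|_r^2$, we obtain
\begin{equation}\label{eq:twoterms}
\|\psi\|_f^2+\gamma V_*\Var_f\psi'\le V_* .
\end{equation}
If $V_*=1/I(f)$, then \eqref{eq:twoterms} forces both $\psi=\ell/I(f)$ and
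$\psi(y)=y$. This is impossible because $\ell$ is bounded.

For (ii), integration by parts gives
\[
1=-\int\psi g'-\int(\psi'-1)(g-f).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:twoterms},
\[
1\le V_*\Bigl\{\int\frac{g'^2}f+\frac1{\gamma V_*}\int\frac{(g-f)^2}f\Bigr\},
\]
which is the claim.

Finally, \eqref{eq:twoterms} gives $\E_f(\psi'-1)^2\le1/\gamma$. So for $y>0$,
\[
|\psi(y)-y|^2\le\frac1\gamma\int_0^y\frac1f .
\]
Thus $\psi(y)\to y$ as $\gamma\to\infty$. Since $V_*\ge\|\psi\|_f^2$, Fatou's lemma
completes the proof of (i). For the Student density, the last display gives
$\psi(y)\ge y/2$ for $1\le y\le c\gamma^{1/\alpha}$, with some $c>0$. Hence
\[
V_*\ge\frac14\int_1^{c\gamma^{1/\alpha}}y^2f(y)\,dy,
\]
which proves the lower bounds in (iii).
\end{proof}

\end{document}
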